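# The learning-rate threshold for gradient oscillation in online training of neuro-fuzzy systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for online gradient training of Gaussian neuro-fuzzy systems assume that the parameters stay bounded, and reciprocal widths have been proposed to prevent oscillation of the gradient. We study the same algorithms without the boundedness assumption, for small learning rates proportional to $m^{-\beta}$, $1/2<\beta<1$. For the original width parameters, the critical exponent is $3/5$. Above it, the mean square gradient tends to zero for every training set and initial value. Below it, there are open sets of training sets and initial values for which the error, centers and widths converge while the gradient norm is unbounded. No smooth reparametrization of the widths prevents this. Reciprocal widths can make matters worse: in a system with a default rule, they produce unbounded gradients for $5/8<\beta<2/3$. The threshold $3/5$ also holds for online backpropagation in tanh networks.

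*Keywords:* Neuro-fuzzy systems; Online gradient learning algorithm; Learning rate; Unbounded weights; Convergence

## 1. Introduction

The parameters of a neuro-fuzzy system are often learned by the online gradient method, which updates them after each training sample. For Gaussian membership functions, the gradient contains negative powers of the widths. Wu et al. [12] therefore used the reciprocals of the widths as variables in batch learning. Li, Long, Ying and Qiao [7] carried this idea over to online learning, in order to avoid oscillation of the gradient. They proved that the gradient tends to zero if the learning rates satisfy $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$, and if the parameter sequence is bounded.

Boundedness is also assumed in the corresponding theory of backpropagation [13], unless a penalty is added to the error [14]. General theorems avoid it by requiring a globally Lipschitz gradient [2], or a Hessian controlled by the gradient [6]. Neither condition holds here. Recent saddle avoidance theorems [11] concern finite limit points.

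On the negative side, gradient descent with diminishing steps can fail on specially constructed objectives [10]. It is also known that components of a model may merge while their coefficients diverge. This happens for exponential sums [3], tensor approximation [4] and pairs of neurons [8]. These works do not determine how online learning behaves along such paths.

This paper asks which learning rates suppress the oscillation when boundedness is not assumed, and whether reciprocal widths help. For $\eta_m=am^{-\beta}$, we prove the following.

- With the original widths, the mean square gradient over $M$ cycles is $O(M^{\beta-1}+M^{3-5\beta})$, up to logarithms.
- The exponent $3-5\beta$ cannot be improved by any choice of width variable. In particular, the gradient convergence theorem of [7] is false without boundedness when $\beta<3/5$.
- In systems with a default rule, reciprocal widths can fail for learning rates at which the original widths always succeed.

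Thus the persistent oscillation does not come from small denominators. It comes from large consequents that nearly cancel.

Section 2 describes the systems. Section 3 contains the algorithms and the main theorems. Three examples are given in Section 4 and conclusions in Section 5. The longer proofs are in the Appendix.

## 2. The neuro-fuzzy systems

As in [7], a system with $p$ inputs and $n$ rules has the output

$$
f(\mathbf x;\mathbf w)=\sum_{i=1}^n u_ih_i(\mathbf x),\qquad
h_i(\mathbf x)=\exp\Big(-\sum_{l=1}^p\frac{(x_l-c_{li})^2}{\sigma_{li}^2}\Big). \tag{1}
$$

We also allow a *default rule*, for which $h_i\equiv1$ and only $u_i$ is trained. For training samples $\{\mathbf x^j,o^j\}_{j=0}^{J-1}$, put

$$
f_j(\mathbf w)=f(\mathbf x^j;\mathbf w),\quad F=(f_j)_j,\quad E_j=\tfrac12(f_j-o^j)^2,\quad E=\sum_jE_j .
$$

The vector $\mathbf w$ consists of the consequents $u_i$, the centers $c_{li}$ and width variables $\omega_{li}$, where $\sigma_{li}^{-2}=\psi(\omega_{li})$. We call $\psi$ *admissible* if it is smooth and positive, with nonzero derivative, on some interval.

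The symbol $|\cdot|$ denotes the Euclidean norm or its operator norm. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$.

## 3. The algorithms and their convergence analysis

### 3.1. Online gradient learning algorithms

Fix $a>0$ and $1/2<\beta<1$. The iteration is

$$
\mathbf w^{mJ+j+1}=\mathbf w^{mJ+j}-\eta_m\nabla E_j(\mathbf w^{mJ+j}),\qquad \eta_m=am^{-\beta}, \tag{2}
$$

for $0\le j<J$ and $m\ge m_0$. The cycle counter starts at $m_0$, so a large $m_0$ means a small initial learning rate.

Following [7], the algorithm with $\omega=\sigma$ is called OGLA0, and the one with $\omega=b=1/\sigma$ is called OGLA. In OGLA0, a membership function is extended smoothly by zero to $\sigma=0$, $x\ne c$. In OGLA, a default rule is an ordinary rule initialized with $\mathbf b_i=0$, since its premise parameters then never move.

We measure oscillation by

$$
\Gamma_m=\max_{0\le j\le J}|\nabla E(\mathbf w^{mJ+j})|,\qquad G_M=\frac1M\sum_{m=m_0}^M\Gamma_m^2 .
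$$

As in [7], the gradient is taken in the variables used by the algorithm. If $G_M\to0$, then $\Gamma_m\to0$ along a set of cycles of density one.

### 3.2. Convergence analysis

Put $T_m=m^{1-\beta}$, and let $\rho^m_j=f_j(\mathbf w^{mJ+j})-o^j$ be the residuals met in cycle $m$. Let $\Lambda_m$ be the least number such that $|\nabla f_j|\le\Lambda_m$ and $|\nabla^2E_j|\le\Lambda_m^2$ for all $j$ on the convex hull of $\mathbf w^{mJ},\dots,\mathbf w^{(m+1)J}$.

In the next three lemmas, the training set and initial value are arbitrary and $m_0$ is sufficiently large. Lemmas 2 and 3 are proved in the Appendix.

**Lemma 1.** *We have $|\mathbf u^{mJ+j}|^2+\sum_{k=m_0}^m\eta_k|\rho^k|^2\lesssim T_m$.*

**Proof.** A step with residual $r=\mathbf u\cdot\mathbf h-o$ replaces $\mathbf u$ by $\mathbf u^+=\mathbf u-\eta r\mathbf h$. Since $\eta|\mathbf h|^2\le\eta n\le1$,

$$
|\mathbf u^+|^2\le|\mathbf u|^2-2\eta r(r+o)+\eta r^2\le|\mathbf u|^2-\tfrac12\eta r^2+2\eta o^2 .
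$$

Sum this inequality and use $\sum_{k\le m}\eta_k\lesssim T_m$. ∎

**Lemma 2.** *For OGLA0, $\Lambda_m^2\lesssim T_m\log m$.*

**Lemma 3.** *For OGLA with $\beta>3/4$, $\Lambda_m^2\lesssim T_m^2$. For any $\beta>1/2$, if the centers stay within a prescribed bound, then $\Lambda_m^2\lesssim T_m\log m$.*

The next estimate is a standard one for incremental methods (cf. [9]).

**Lemma 4.** *If $J\eta_m\Lambda_m^2\le1$, then*

$$
E(\mathbf w^{(m+1)J})\le E(\mathbf w^{mJ})-\tfrac14\eta_m\Gamma_m^2+C\eta_m^3\Lambda_m^6|\rho^m|^2 .
$$

**Proof.** Put $g=\nabla E(\mathbf w^{mJ})$ and $V=\sum_j\nabla E_j(\mathbf w^{mJ+j})$. The iterates of the cycle lie within $O(\eta_m\Lambda_m|\rho^m|)$ of each other. Hence $|V-g|$ and $\Gamma_m-|g|$ are $O(\eta_m\Lambda_m^3|\rho^m|)$. By Taylor's formula, the change in $E$ is at most

$$
-\eta_m\,g\cdot V+\tfrac12\eta_m|V|^2=-\tfrac12\eta_m|g|^2+\tfrac12\eta_m|V-g|^2 .
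$$

The assertion follows. ∎

**Theorem 1.** *Fix any training set, number of rules and initial value, with or without a default rule. The following statements hold for all sufficiently large $m_0$.*

*(i) For OGLA0,*

$$
G_M\lesssim\big(M^{\beta-1}+M^{3-5\beta}\big)\log^4M. \tag{3}
$$

*In particular, $G_M\to0$ if $\beta>3/5$.*

*(ii) For OGLA, $G_M\to0$ if $\beta>3/4$. Moreover, (3) holds for every run whose centers stay within a prescribed bound.*

**Proof.** In each case $\eta_m\Lambda_m^2\to0$, by Lemmas 2 and 3. Sum Lemma 4 over dyadic blocks of cycles, and apply Lemma 1 on each block. Since $E\ge0$ and $\eta_m$ decreases,

$$
T_MG_M\lesssim\sum_{m\le M}\eta_m\Gamma_m^2
\lesssim1+\sum_{2^k\le M}T_{2^k}\max_{2^k\le m<2^{k+1}}\eta_m^2\Lambda_m^6 .
$$

If $\Lambda_m^2\lesssim T_m\log m$, the right side is $O((1+M^{4-6\beta})\log^4M)$. This gives (3). If $\Lambda_m^2\lesssim T_m^2$, we obtain $G_M\lesssim(M^{\beta-1}+M^{6-8\beta})\log M$, which tends to zero for $\beta>3/4$. ∎

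### 3.3. Divergence analysis

To show that (3) is sharp, we must follow trajectories on which the remainder in Lemma 4 far exceeds the actual decrease of the error. We do this for any smooth model $F$ whose parameter space contains a suitable channel to infinity.

Split the parameters as $\mathbf w=(\varphi,s)$. A *channel* is a smooth map $\mathbf w(\xi,\zeta)$ between spaces of equal dimension. Here $\xi$ is near a point $\xi^0$, and $\zeta$ is a large vector in an open cone $\mathcal C$. For constants $\gamma>0$ and $\chi\in\{0,1\}$, put

$$
R=|\zeta|,\qquad D=R^{-\gamma},\qquad \lambda=R^\chi,\qquad \|y\|=\lambda|y^\varphi|+|y^s|/R .
$$

The symbols $O_2$ and $o_2$ denote estimates, as $R\to\infty$, that also hold after up to two derivatives $\partial_\xi$ or $R\partial_\zeta$. All estimates are uniform when $\zeta/R$ lies in a compact subset of $\mathcal C$ and the inputs lie near given reference inputs. We require four conditions.

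**(C1)** $\varphi=O_2(1/\lambda)$ and $s=S(\xi,\zeta)+o_2(R)$. The map $S$ is smooth and homogeneous of degree one in $\zeta$, and $S^0=S(\xi^0,\cdot)$ is an immersion.

**(C2)** $F(\mathbf w(\xi,\zeta))=F^0(\xi)+Z(\xi,\zeta)+o_2(D)$. The maps $F^0$ and $Z$ are smooth, also in the inputs. The map $F^0$ is an immersion, and $Z$ is homogeneous of degree $-\gamma$ in $\zeta$.

**(C3)** At the reference inputs, there is a vector $e\in\mathbb R^J$ orthogonal to the image of $(F^0)'(\xi^0)$ such that $\Phi=e\cdot Z(\xi^0,\cdot)$ is positive. The function $W=\Phi\,|S^0|^\gamma$ tends to infinity as $\zeta/R$ approaches $\partial\mathcal C$.

**(C4)** With respect to $\|\cdot\|$, the first three derivatives of $F$ are $O(R)$ on a ball of fixed radius about $\mathbf w(\xi,\zeta)$. At its center, $|\nabla f_j|\gtrsim R\lambda$ for every $j$.

The following lemma is the main step. Its proof is in the Appendix.

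**Lemma 5.** *Suppose that (C1)–(C4) hold and that*

$$
\beta>(1-\beta)\Big(1+\frac{2\chi}{2+\gamma}\Big). \tag{4}
$$

*Then there are nonempty open sets of training sets and of initial values such that, for all sufficiently large $m_0$, the iterates have the form $\mathbf w^{mJ}=\mathbf w(\xi_m,\zeta_m)$. The error and $\xi_m$ converge, the directions of $\zeta_m$ stay in a compact subset of $\mathcal C$, and*

$$
|\zeta_m|\asymp T_m^{1/(2+\gamma)},\qquad \Gamma_m\gtrsim\eta_m|\zeta_m|^{3+3\chi}\qquad(m\to\infty).
$$

**Theorem 2.** *In each of the following cases, there are nonempty open sets of training sets and of initial values for which the conclusion holds for all sufficiently large $m_0$.*

*(i) Let $\psi$ be admissible, $n\ge2$, $J\ge2pn+2$ and $1/2<\beta<1$. The error and the centers converge, and the widths converge to finite nonzero limits, but*

$$
|\mathbf u^{mJ}|\asymp m^{\frac{(1-\beta)(n-1)}{2n}},\qquad
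\Gamma_m^2\gtrsim m^{3-5\beta-3(1-\beta)/n}. \tag{5}
$$

*In particular, $\Gamma_m\to\infty$ if $\beta<3/5$ and $n>3(1-\beta)/(3-5\beta)$.*

*(ii) Let $p=2$, $J\ge6$ and $5/8<\beta<2/3$. For OGLA with one Gaussian rule and a default rule, the error converges, but $\Gamma_m\gtrsim m^{2-3\beta}\to\infty$.*

**Proof.** We construct a channel for each statement.

*Proof of Statement (i).* Write a firing strength as $h(t,\theta;\mathbf x)$, where $t$ is the width variable of the first input and $\theta$ collects the other $2p-1$ premise parameters. Fix $(t^0,\theta^0)$ with center zero and all width variables in the admissible interval. At this point consider the $2pn+2$ functions

$$
\partial_t^kh\quad(0\le k\le n+1),\qquad
\partial_{\theta_l}\partial_t^kh\quad(0\le k<n,\ 1\le l<2p). \tag{6}
$$

Each is the product of $h$, a polynomial in $x_1^2$ of exact degree $k$, and one further factor. This factor is $1$ in the first family. In the second family it runs through $x_1,\dots,x_p,x_2^2,\dots,x_p^2$. Hence the functions are linearly independent. Choose nonzero reference inputs on which they remain independent. At these inputs $\nabla_{t,\theta}h\ne0$.

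Take $\chi=0$, $\gamma=2/(n-1)$ and

$$
\mathcal C=\Big\{\zeta\in\mathbb R^n:\ \sum_i\zeta_i=0,\ \zeta_1<\dots<\zeta_n\Big\}.
$$

Put $\tau=R^{-n/(n-1)}\zeta$ and $\pi(z)=\prod_i(z-\tau_i)$, so that $|\tau|^2=D$. Let $\xi=(t,Q,A)$, where $Q$ and $A$ are polynomials of degree less than $n$ with values in $\mathbb R$ and $\mathbb R^{2p-1}$. Let $\xi^0=(t^0,1,\theta^0)$. Define the $i$-th rule by

$$
(t_i,\theta_i)=(t+\tau_i,A(\tau_i)),\qquad u_i=Q(\tau_i)/\pi'(\tau_i).
$$

Both $(\xi,\zeta)$ and $\mathbf w$ have dimension $(2p+1)n$. Let $s=\mathbf u$, and let $\varphi$ consist of the premise parameters.

The estimates in (C1) hold with $S_i=Q(0)/\pi'(\tau_i)$. To see that $S^0$ is an immersion, suppose that a variation $\dot\tau$ with $\sum\dot\tau_i=0$ has $\dot S^0=0$. Differentiating $1/\pi(z)=\sum_iS^0_i/(z-\tau_i)$ gives

$$
\sum_i\frac{S_i^0\dot\tau_i}{(z-\tau_i)^2}
=\frac1{\pi(z)}\sum_i\frac{\dot\tau_i}{z-\tau_i}=O(z^{-n-2})\qquad(z\to\infty).
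$$

Integration gives $\sum_iS_i^0\dot\tau_i/(z-\tau_i)=O(z^{-n-1})$. This function is a polynomial divided by $\pi$, so it vanishes identically. Hence $\dot\tau=0$.

The output is the divided difference of $G(z)=Q(z)h(t+z,A(z);\mathbf x)$ at $\tau_1,\dots,\tau_n$. Let $G_k$ be the Taylor coefficients of $G$ at zero. Since $\sum\tau_i=0$,

$$
f=G_{n-1}+\tfrac12|\tau|^2G_{n+1}+O_2(|\tau|^3).
$$

The first two terms define $F^0$ and $Z$. At $\xi^0$, the partial derivatives of $G_{n-1}$ are nonzero multiples of the functions (6) other than $\partial_t^{n+1}h$, while $G_{n+1}$ is a nonzero multiple of $\partial_t^{n+1}h$. So (C2) holds, and we can choose $e$ with $\Phi=|\tau|^2$.

On the unit sphere, $|S^0|\to\infty$ when two nodes approach each other. This gives (C3). Condition (C4) holds because $f$ is linear in $\mathbf u$, $|\mathbf u|\asymp R$ and $\nabla_{t,\theta}h\ne0$ at the inputs.

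Inequality (4) reduces to $\beta>1/2$, and Lemma 5 gives (5). The premise parameters converge because $\xi_m$ converges and $\tau\to0$.

*Proof of Statement (ii).* The output is $f=B+u\exp(-\sum_lb_l^2(x_l-c_l)^2)$. Take

$$
\varphi=(b_1,b_2),\qquad s=(B,u,c_1,c_2),\qquad \chi=\gamma=1 .
$$

For $\zeta=(U,c_1,c_2)\in(0,\infty)^3$ and $\xi=(\xi_0,\xi_1,\xi_2)$ near $(0,1,1)$, set

$$
b_l=\sqrt{\frac{\xi_l}{2Uc_l}},\qquad
u=U\exp\frac{\xi_1c_1+\xi_2c_2}{2U},\qquad B=\xi_0-U .
$$

Then (C1) holds with $S=(-U,u,c_1,c_2)$. Moreover,

$$
\begin{aligned}
f&=\xi_0-U+U\exp\Big(\frac1U\sum_l\xi_l\Big(x_l-\frac{x_l^2}{2c_l}\Big)\Big)\\
&=\xi_0+\xi_1x_1+\xi_2x_2+\frac{(\xi_1x_1+\xi_2x_2)^2}{2U}-\sum_l\frac{\xi_lx_l^2}{2c_l}+O_2(R^{-2}).
\end{aligned}
$$

Choose reference inputs that do not lie on a conic. Then (C2) holds, and there is a vector $e$ orthogonal to $1,x_1,x_2$ with $e\cdot x_1^2=e\cdot x_2^2=-2$ and $e\cdot x_1x_2=3$. This gives $\Phi=1/U+1/c_1+1/c_2$. Since $W\ge R\Phi$, (C3) holds.

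The function $f/R$ is smooth in $(R\varphi,s/R,1/R)$, and $|\partial f/\partial b_1|\asymp R^2$. So (C4) holds. Inequality (4) reduces to $\beta>5/8$. Lemma 5 now gives $\Gamma_m\gtrsim\eta_mT_m^2\asymp m^{2-3\beta}$. ∎

Theorems 1(i) and 2(i) show that $3/5$ is the threshold for OGLA0, and that no width variable has a lower one. They also show that the exponent in (3) is optimal for $\beta\le2/3$. For the systems and learning rates of Theorem 2(ii), OGLA0 has $G_M\to0$ on every training set, whereas OGLA has $G_M\to\infty$ on an open set. None of this contradicts the theorem of [7], because these runs are unbounded.

## 4. Examples

**Example 1.** (A learning rate used in practice). The time series experiment in [7] has $\beta=0.51$, $p=4$, $n=12$ and $J=500$. For these values, Theorem 2(i) gives an open set of training sets and initial values with $\Gamma_m\gtrsim m^{0.16}$. Four rules already suffice for $\Gamma_m\to\infty$. We do not claim that the particular data of [7] lie in this set.

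**Example 2.** (Backpropagation). Consider $f=\sum_iu_i\tanh(t_ix+\theta_i)$. Lemma 1 holds unchanged, and $\Lambda_m^2\lesssim T_m$ because the derivatives of $\tanh$ are bounded. Hence (3) holds.

At $(t^0,\theta^0)=(1,0)$, the functions (6) are $x^k\tanh^{(k)}x$ and $x^k\tanh^{(k+1)}x$. They are independent, since $\tanh x$ is transcendental over $\mathbb R(x)$ and $\tanh^{(k)}$ is a polynomial of degree $k+1$ in $\tanh$. Also $\partial_\theta\tanh(tx+\theta)\ne0$. The proof of Theorem 2(i) therefore gives (5). Thus the threshold is $3/5$ for these networks as well.

**Example 3.** (Changing the consequent variables). In OGLA0, train $v_i$ with $u_i=\operatorname{arsinh}v_i$. A step changes $\mathbf v$ by $O(\eta_m\log(2+|\mathbf v|))$, so $|\mathbf v|\lesssim m$. Hence $\mathbf u$ and the residuals are $O(\log m)$. The proof of Lemma 2 gives $\Lambda_m^2\lesssim\log^3m$, and the remainders in Lemma 4 are summable. So the error converges and $G_M\lesssim M^{\beta-1}$ for every $\beta\in(1/2,1)$.

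## 5. Conclusion

Without boundedness, the classical conditions on the learning rates do not guarantee that the gradient of a neuro-fuzzy system tends to zero. For the original algorithm, the mean square gradient has the threshold $\beta=3/5$. Reparametrizing the widths cannot lower it, and reciprocal widths raise it in systems with a default rule. Reparametrizing the consequents restores the whole classical range.

The positive results concern small initial learning rates and averages over cycles, so they do not exclude isolated spikes. The borderline $\beta=3/5$ remains open. So does the exact threshold for OGLA with unrestricted centers, which lies between $2/3$ and $3/4$ when all initial values are allowed.

## Appendix

The proofs of Lemmas 2 and 3 adapt two familiar facts: a gradient step on a scale-invariant function cannot decrease the norm [1], and gradient descent on a product nearly preserves the difference of the squared factors [5].

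In both proofs we fix one rule and one input coordinate. Let $\Delta$ be the smallest positive gap between the values $x_l^j$, with $\Delta=1$ if they all coincide. By Lemma 1, at every step of cycle $m$ the residual $r$ and the consequent $u$ satisfy

$$
|r|+|u|\lesssim T_m^{1/2},\qquad \eta_m|r||u|\lesssim m^{1-2\beta}. \tag{7}
$$

**Proof of Lemma 2.** The function $\exp(-(x-c)^2/\sigma^2)$ is smooth away from $(c,\sigma)=(x,0)$ and homogeneous of degree zero about that point. At distance $\delta$ from the point, its derivatives of order $k$ are $O(\delta^{-k})$, and its gradient is orthogonal to the radius.

Put $\delta_m=c_0(\log m)^{-1/2}$, with $c_0$ small. We claim that, at the start of cycle $m$, the pair $(c,\sigma)$ is at distance at least $\delta_m$ from all points $(x_l^j,0)$. This is true at $m_0$ if $m_0$ is large.

Suppose it is true at $m$. By (7), each step of the cycle moves $(c,\sigma)$ by $O(m^{1-2\beta}/\delta_m)=o(\delta_m)$. So we need only consider a point $(x,0)$ at distance less than $2\delta_m$.

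A sample with $x_l^j=x$ does not decrease this distance, by orthogonality. For any other sample, $|x_l^j-c|\ge\Delta/2$ and $|\sigma|\le3\delta_m$, so the step is $O(m^{-2})$ if $c_0$ is small. Since $m^{-2}=o(\delta_m-\delta_{m+1})$, the claim follows.

Consequently $|\nabla f_j|\lesssim T_m^{1/2}/\delta_m$ and $|\nabla^2f_j|\lesssim T_m^{1/2}/\delta_m^2$ on the convex hull of the cycle. Together with (7), this proves the lemma. ∎

**Proof of Lemma 3.** Let $x$ be the current input value, $d=x-c$ and $\vartheta=2\eta_m r u h_i\,bd$. Then $|\vartheta|\lesssim m^{1-2\beta}$, and the step is

$$
b^+=b+\vartheta d,\quad d^+=d+\vartheta b,\quad (b^+)^2-(d^+)^2=(1-\vartheta^2)(b^2-d^2). \tag{8}
$$

We prove $b^2\lesssim\log m$ and $c^2\lesssim T_m$ by a joint induction. Under these bounds and either hypothesis of the lemma, a step changes $b^2$ and $c$ by $o(1)$.

Choose a smooth, compactly supported function $k(c)$ that equals $(x_l^j-c)^2$ within $\Delta/3$ of each $x_l^j$. Put $\Psi=b^2-k(c)$. We claim that $\Psi\le C_1\log m$ at the start of each cycle, for a large constant $C_1$.

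It suffices to consider a cycle that starts with $\Psi\ge C_1\log m-1$. A step with $|d|\le\Delta/4$ does not increase $\Psi$, by (8). Any other step changes it by $O(e^{-b^2d^2/2})=O(m^{-2})$. The bound itself grows by about $C_1/m$, so the claim follows.

Next put $\Theta=c^2-b^2$. By (8),

$$
\Theta^+-\Theta=-\vartheta^2(d^2-b^2)-2x\vartheta b .
$$

If $c^2<T_m$, then $\Theta^+\le2T_m$. Otherwise $d^2\ge b^2$ and $|\vartheta b|\lesssim\eta_m|r||u|/|d|\lesssim\eta_m|r|$. By Lemma 1 and the Cauchy–Schwarz inequality, these increments sum to $O(T_m)$. Hence $c^2\lesssim T_m$, with a constant independent of the induction hypothesis.

Finally, $|\nabla^kf_j|\lesssim T_m^{1/2}(1+|\mathbf b|+|\mathbf c|)^k$ for $k=1,2$. With (7), this gives both assertions. ∎

**Proof of Lemma 5.** We compare each cycle with the next one. The large oscillation within a cycle almost repeats itself, so it cancels in this comparison.

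*Step 1: constants and coordinates.* Fix a regular value $W_0>\min W$ of $W$ on the unit sphere of $\mathcal C$. We work in $\{W\le W_0+1\}$, whose directions form a compact set by (C3). Take the reference outputs $F^0(\xi^0)-\kappa e$.

We choose, in this order, $\kappa>0$ small, $K$ large and $\varepsilon<1/K$ small. Then we take the initial value of $R$ large, the data close to the reference data, and $m_0$ large. The symbol $o(1)$ refers to these last three choices and is uniform in $m$. Implied constants do not depend on them or on $K$ and $\varepsilon$.

The function $E^0(\xi)=\frac12|F^0(\xi)-\mathbf o|^2$ is strongly convex on $|\xi-\xi^0|\le2\varepsilon$, with minimizer $\xi^*=\xi^0+o(1)$.

For $y=\partial_\xi\mathbf w\,\dot\xi+\partial_\zeta\mathbf w\,\dot\zeta$, put $[y]=|\dot\xi|+|\dot\zeta|/R$. Conditions (C1) and (C2) give $|\dot\zeta|\lesssim|y|+R|\dot\xi|$ and $F'y=(F^0)'\dot\xi+O(D[y])$. Therefore

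$$
|\dot\xi|\le C_F|F'y|+O(D|y|/R),\qquad \|y\|\lesssim[y]\lesssim|F'y|+|y|/R, \tag{9}
$$

where $C_F$ depends only on $F^0$. In particular, the channel is a local diffeomorphism.

Errors in gradients will be measured in the dual norm $\|\cdot\|_*$. It satisfies

$$
|g|\lesssim\lambda\|g\|_*,\qquad \|g\|\lesssim\lambda^2\|g\|_*,\qquad \|g\|_*\le R|g|.
$$

*Step 2: the limiting drift.* Give $\mathcal C$ the metric pulled back by $S^0$. Put $N=|S^0|\asymp R$ and $q=\kappa\operatorname{grad}\Phi$. By homogeneity, $\operatorname{grad}N=\zeta/N$ is a unit vector orthogonal to $\operatorname{grad}W$. Since $\Phi=WN^{-\gamma}$, motion with velocity $-q$ satisfies

$$
\dot N=\kappa\gamma WN^{-1-\gamma},\qquad \dot W=-\kappa N^{-\gamma}|\operatorname{grad}W|^2. \tag{10}
$$

Put $P=\partial_\zeta\mathbf w\,q$ and $L=R^2/D$. Then $|P|\asymp D/R$ and $|F'P|\lesssim D/L$.

For a point $\mathbf w(\xi,\zeta)=(\varphi,s)$, let $\tilde\zeta$ be the point near $\zeta$ that minimizes $|S^0(\tilde\zeta)-s|$. Then $\tilde\zeta=\zeta+O(\varepsilon R)$. Locally it is a smooth function of $s$ alone, and its derivative is the pseudoinverse of $(S^0)'$ up to $O(\varepsilon)$. From now on, $N$ and $W$ are evaluated at $\tilde\zeta$.

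For cycle $m$, write

$$
\eta=\eta_m,\qquad \mathbf w=\mathbf w^{mJ},\qquad V=\sum_j\nabla E_j(\mathbf w^{mJ+j}),\qquad z=V-P .
$$

A superscript $+$ denotes the same quantity in cycle $m+1$. We prove by induction that $\mathbf w=\mathbf w(\xi,\zeta)$ with

$$
|\xi-\xi^0|\le\varepsilon,\qquad W\le W_0,\qquad
N^{2+\gamma}-N_{m_0}^{2+\gamma}\asymp\sum_{k=m_0}^{m-1}\eta_k,\qquad
|z|\le\ell:=K\varepsilon N^{-1-\gamma}. \tag{11}
$$

Assume (11). Then $|V|\lesssim D/R$ and $L\lesssim m\eta$. By (4),

$$
\nu:=\eta R^2\lambda^2=D\,\eta L\lambda^2=o(D).
$$

*Step 3: one cycle.* By (C4) and induction over $2J$ steps, the residuals in cycles $m$ and $m+1$ are bounded, and each step has $\|\cdot\|$-length $O(\nu/R)$. Thus $f_j$, $\nabla f_j$ and $\nabla^2f_j$ vary by $O(\nu)$ on the convex hull of these iterates. With $\rho=\rho^m$ and $F'=F'(\mathbf w)$, we get

$$
V=F'^{\,T}\rho+O(\nu),\qquad \rho=F(\mathbf w)-\mathbf o+O(\nu)=\kappa e+O(\varepsilon). \tag{12}
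$$

By (C1), (C2) and (12), both $(\partial_\zeta\mathbf w)^TV$ and $(\partial_\zeta\mathbf w)^TP$ equal $\kappa\nabla\Phi+O(\varepsilon D/R)$. So the projection of $z$ on the image of $\partial_\zeta\mathbf w$ is $O(\varepsilon D/R)$.

Put $Y=|F'z|$. By (9), the distance of $z$ from that image is $O(RY+D|z|)$. Hence

$$
|z|\lesssim RY+\varepsilon D/R. \tag{13}
$$

*Step 4: two consecutive cycles.* Put $H=Y+1/L$. By (9), the quantities $|F'V|$, $[V]$ and $[z]$ are $O(H)$. Define

$$
y_j=\mathbf w^{(m+1)J+j}-\mathbf w^{mJ+j},\qquad
g_j=\nabla E_j(\mathbf w^{(m+1)J+j})-\nabla E_j(\mathbf w^{mJ+j}).
$$

Then $y_0=-\eta V$ and $y_{j+1}=y_j-\eta g_j+O(\nu/(Rm))$ in the norm $\|\cdot\|$. The last term comes from $\eta_m-\eta_{m+1}$.

Let $\alpha_j$ be the change of the $j$-th residual between the two cycles. Since $\nabla E_j=(f_j-o^j)\nabla f_j$, we have, with derivatives taken at $\mathbf w$,

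$$
\begin{aligned}
\alpha_j&=\nabla f_j\cdot y_j+O(\nu\|y_j\|),\\
g_j&=\alpha_j\big(\nabla f_j+O(\nu)\big)+\rho_j\nabla^2f_j\,y_j+O(\nu\|y_j\|).
\end{aligned}
$$

We claim that $R\|y_j-y_0\|\lesssim\nu\eta H$. If this holds for $j$, then $|\alpha_j|+\|y_j\|\lesssim\eta H$. So $\|g_j\|_*\lesssim R\eta H$ and $R\|\eta g_j\|\lesssim\nu\eta H$. Since $1/m\lesssim\eta/L\le\eta H$, the claim holds for $j+1$.

Now $V^+-V=\sum_jg_j$. Let $\mathcal B$ be the Hessian of $\rho\cdot F$ at $\mathbf w$, with $\rho$ held fixed. The preceding estimates give

$$
z\cdot(V^+-V)=-\eta\big(F'z\cdot F'V+\mathcal B(z,V)\big)+O(\nu\eta H^2),\qquad
|V^+-V|^2\lesssim\nu\eta H^2. \tag{14}
$$

Here $F'z\cdot F'V=Y^2+O(DH^2)$.

To estimate $\mathcal B(z,V)$, apply the chain rule in the coordinates $(\xi,\zeta)$. By (C2) and (9), the coordinate Hessian of $\rho\cdot F$ contributes at most

$$
|\rho|\,|(F^0)''|\,C_F^2Y^2+O(DH^2)
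$$

in absolute value. The remaining term pairs $F'^{\,T}\rho$ with a second derivative of $\mathbf w(\xi,\zeta)$. It is $O(DH^2)$ by (C1), because $\|F'^{\,T}\rho\|_*\lesssim R|V|+\nu\lesssim D$. As $\kappa$ and $\varepsilon$ are small,

$$
|\mathcal B(z,V)|\le\tfrac14Y^2+o(H^2). \tag{15}
$$

Along the segment from $\mathbf w$ to $\mathbf w-\eta V$, the vector $F'V$ changes by $O(\nu H)$. By (9), the segment therefore lifts to the channel with $[\cdot]$-length $O(\eta H)=o(1)$. Consequently $|P^+-P|\lesssim\eta HD/R$, and $|z||P^+-P|\lesssim\eta DH^2$. Combining this with (14) and (15) yields

$$
|z^+|^2\le|z|^2-\eta Y^2+o(1)\,\eta/L^2. \tag{16}
$$

*Step 5: closing the induction.* Since $V=P+z$,

$$
\tilde\zeta^+=\tilde\zeta-\eta\big(q(\tilde\zeta)+O(K\varepsilon D/R)\big).
$$

By (10), $N^{2+\gamma}$ increases by an amount comparable to $\eta$. The function $W$ changes by $o(1)$, and it decreases near the regular level $W_0$. This proves the second and third parts of (11) for the next cycle.

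Next, $(\ell^+)^2\ge\ell^2-O(\eta\ell^2/L)=\ell^2-o(1)\eta/L^2$. There are two cases.

- If $|z|\ge\ell/2$, then (13) and the choice of $K$ give $Y\gtrsim\varepsilon/L$. So (16) gives $|z^+|\le\ell^+$.
- If $|z|<\ell/2$, the same conclusion follows from (16), because $\eta/L^2=o(\ell^2)$.

Finally, $|\xi^+-\xi^0|\le2\varepsilon$ and $|V^+|\lesssim D/R$. Apply (12) to cycle $m+1$ and pair it with $\partial_\xi\mathbf w$. This gives $\nabla E^0(\xi^+)=O(D)$, so

$$
\xi^+=\xi^*+O(D). \tag{17}
$$

This proves the first part of (11).

*Step 6: initial values.* Fix a large $\zeta$ whose direction minimizes $W$. Write the orthogonal projection of $\partial_\xi\mathbf w$ on the image of $\partial_\zeta\mathbf w$ as $\partial_\zeta\mathbf w\,X$, where $X=O(R)$. The gradient $\nabla E$ lies in this image exactly when $\nabla_\xi E=X^T\nabla_\zeta E$.

This equation has the form $\nabla E^0(\xi)=O(D)$, with a continuous right side. By Brouwer's theorem, it has a solution near $\xi^*$. At that point, the projection estimate of Step 3 gives $|\nabla E-P|\lesssim\varepsilon D/R$, which is less than $\ell/2$ for large $K$.

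This strict inequality persists for nearby data and initial values. Since $V\to\nabla E$ in the first cycle as $m_0\to\infty$, (11) holds initially on these open sets.

*Step 7: conclusions.* By (11), $R\asymp T_m^{1/(2+\gamma)}$ as $m\to\infty$. By (17), (C2) and Step 3, $\xi_m\to\xi^*$ and the error tends to $E^0(\xi^*)$.

Choose $j$ with $e_j\ne0$. By (12), $|\rho_j|$ is bounded below. Throughout the cycle, $\nabla^2E=F'^{\,T}F'+O(R\lambda^2)$ in the Euclidean operator norm. Therefore

$$
\nabla E(\mathbf w^{mJ+j+1})-\nabla E(\mathbf w^{mJ+j})
=-\eta\rho_j\big(F'^{\,T}F'\nabla f_j+O(R^2\lambda^3)\big).
$$

Since $|F'^{\,T}F'\nabla f_j|\ge|\nabla f_j|^3\gtrsim R^3\lambda^3$, we conclude that $\Gamma_m\gtrsim\eta R^3\lambda^3$. ∎
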